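# The Bellman Recursion Does Not Overfit Independently Sampled Transition Matrices under Stationary Costs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dynamic programming: Markov, finite state; statistics: estimation, stability; robustness.

## Abstract

A finite-horizon Bellman recursion run on estimated transition matrices consults the same data at every stage. Known error bounds pay for this reuse with a factor polynomial in the number of states or in the horizon. We remove that factor when the rows are sampled independently, the stage costs are stationary and lie in $[0,1]$, and there is no terminal cost. With horizon $T$ and $N$ samples per row, every policy produced by the nominal recursion is, with high probability, within $\tilde O(\sqrt{T^3/N})$ of optimal. Up to logarithms, this is the minimax rate at every sample size. For $N$ at least of order $T$ times a logarithm, the likelihood-robust recursion attains the same rate with a logarithmic likelihood level. Its value, plus a correction $\tilde O(T^2/N)$, is then an upper confidence bound on the cost of its policy. The proof combines a concentration inequality for statistics of small total influence with a deterministic bound on the total influence of value iteration. Independence cannot be dropped: when all rows are estimated from one sample of weather, the recursion can lose a constant fraction of $T$ at every likelihood level, even with order $T^2$ samples.

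## 1 Introduction

The transition matrices of a Markov decision process (MDP) are usually estimated, and an optimizer may exploit the estimation errors. El Ghaoui and Nilim (2002) responded by surrounding each estimated row with a likelihood region and planning against its worst element; see also (Nilim and El Ghaoui, 2005; Iyengar, 2005). They calibrate the region so that it covers the true matrix, which takes $n(n-1)$ degrees of freedom for $n$ states. Two questions lie behind their work. How badly can the nominal recursion be misled by its data? How large must the region be to protect against this?

Both questions are well understood when every stage has its own data, and for discounted problems (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020, 2024); see (Chen et al., 2026) for a survey. In a discounted problem a row acts on the value function through one number, which can be placed on a grid. With a finite horizon and one matrix for all stages, it acts through $T$ numbers, and the grid becomes exponentially large.

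For this case, with stage costs in $[0,1]$ and $N$ samples per row, the published bounds on the loss of the nominal policy that we know of are as follows, up to logarithms.

| Source | Loss |
|---|---|
| Cui and Yang (2020) | $\sqrt{\min(n,T)\,T^3/N}$ |
| Yin and Wang (2021) | $\sqrt{T^3/N}+\sqrt n\,T^{7/2}/N$ |
| Ren et al. (2021) | $\sqrt{T^3/N}+nT^2/N$ |
| This paper | $\sqrt{T^3/N}$ |

The first three bounds are vacuous until $N$ reaches $T\min(n,T)$. Variance-reduced algorithms attain the optimal rate at high accuracy by splitting the data (Sidford et al., 2018), but this says nothing about the Bellman recursion itself. Ren et al. conjectured that their factor $n$ is an artifact of the analysis.

We prove this for known stationary costs bounded per stage, with independent samples of fixed sizes. The recursion needs no data splitting, perturbation or tie-breaking rule. The same proof covers the robust recursion with small regions, and reduces its degrees of freedom to a logarithm, up to a correction of order $1/N$. Ren et al. state their conjecture under the weaker assumption that only the total reward is bounded. When that bound holds from every state, we replace $n$ by $\exp(O(\sqrt{\log T}))$. This removes the number of states but falls short of a polylogarithm.

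The proof has two parts. First, the samples of a row can be given weights, of total $O(T\log T)$ in the nominal case, such that deleting any set of samples moves the value function by at most the weight deleted. Second, every statistic with such weights satisfies Bernstein's inequality almost as if it had been fixed in advance.

Section 2 states the results. Section 3 proves the concentration inequality, section 4 constructs the weights, and section 5 combines the two. Section 6 treats shared weather. The appendices cover bounded total reward and the lower bound.

**Notation.** A *sample* $s$ is a finite multiset, with size $|s|$ and empirical distribution $f_s$. We write $s\cdot v=\sum_{z\in s}v(z)$, counting multiplicities. The relative entropy is $D(\cdot\|\cdot)$, and $a\wedge b=\min(a,b)$. Vector inequalities are componentwise. The symbol $\tilde O$ hides logarithmic factors. Constants are not optimized.

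## 2 Problem Setup

### 2.1 The nominal and robust recursions

There are $n$ states, $m$ actions, a horizon $T$, known costs $c(i,a)\in[0,1]$, and no terminal cost. Each pair $(i,a)$ has a known set of admissible successors, possibly all states, and an unknown distribution $p_i^a$ on that set.

We observe a sample $s_i^a$ of independent draws from $p_i^a$, with empirical distribution $f_i^a$. The samples of different pairs are independent, and their sizes are fixed numbers between $N$ and $\bar N$.

For a *likelihood level* $\kappa\ge0$, the inner problem is

$$\phi_s(v)=\max\{q\cdot v:\ |s|\,D(f_s\|q)\le\kappa\},$$

where $q$ ranges over distributions on the admissible successors. With $k$ the number of steps to go, the recursion is

$$V_0=0,\qquad V_{k+1}(i)=\min_a\big\{c(i,a)+\phi_{s_i^a}(V_k)\big\}.\tag{1}$$

This is the robust recursion of El Ghaoui and Nilim, and $\kappa=0$ gives the nominal one. A policy is *greedy* if it always selects a minimizer in (1). Let $J^\pi$ be the vector of true expected $T$-step costs of a policy $\pi$, and $J^*$ the optimal vector.

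### 2.2 Main result

For $\delta\in(0,1)$ put

$$\iota=\log\frac{800\,nmT\bar N^{5/2}}{\delta},\qquad \Gamma=160\,T\big(\log_2(2T)+8\kappa+8\big).$$

**Theorem 1** *In the setting of section 2.1, fix $\kappa\ge0$ with $N\ge32\kappa T$. With probability at least $1-\delta$, the following hold.*

*(a) For all $i,a$ and all $k<T$,*

$$\big|(f_i^a-p_i^a)\cdot V_k\big|\le2\sqrt{\frac{\iota\,\mathrm{Var}_{p_i^a}(V_k)}N}+\frac{384\,\Gamma\iota}N.$$

*(b) Every greedy policy $\pi$ satisfies*

$$J^\pi\le J^*+9\sqrt{\frac{T^3(\kappa+\iota)}N}+\frac{768\,T\Gamma\iota}N.$$

*(c) If $\kappa\ge\iota$, every greedy policy $\pi$ satisfies $J^\pi\le V_T+384\,T\Gamma\iota/N$.*

Part (a) is Bernstein's inequality for a vector computed from the very sample being tested. For $\kappa=0$ there is no condition on $N$. Part (b) then shows that $\tilde O(T^3/\epsilon^2)$ samples per row suffice for every $\epsilon\in(0,T]$. Appendix B recalls why no method has a better rate.

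In part (c) one may take $\kappa=\iota$. When a row has many likely successors, such a region will typically miss the true row. It protects the policy nonetheless.

The next result uses the normalization of Ren et al. It is proved in Appendix A.

**Theorem 2** *Let $\kappa=0$ and keep the sampling model of section 2.1. Replace the costs by stationary nonnegative rewards whose total over $T$ steps is at most 1 almost surely, from every state and under every policy. With probability at least $1-\delta$, every greedy policy has loss at most*

$$11\sqrt{T\iota/N}+e^{C\sqrt{\log(2T)}}\;T\iota/N,$$

*where $C$ is an absolute constant.*

## 3 Statistics of Small Total Influence

### 3.1 Model description

Let $\mathcal Z$ be a finite set. A *statistic* $A$ maps samples from $\mathcal Z$ to $\mathbf R^{\mathcal Z}$. It has *total influence at most $\Gamma$ at $s$* if there are weights $G(z)\ge0$ with $s\cdot G\le\Gamma$ and

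$$\|A(s)-A(s')\|_\infty\le s''\cdot G\qquad\text{whenever } s=s'+s''.$$

The weights may depend on $s$.

Equal weights give uniform stability under deletion (Bousquet and Elisseeff, 2002; Feldman and Vondrák, 2019; Bousquet et al., 2020). Weights in $\{0,1\}$ correspond to stable sample compression (Hanneke and Kontorovich, 2021). The definition is also close to the total sensitivity used for coresets (Langberg and Schulman, 2010). Value iteration needs weights that are both unequal and data-dependent.

**Proposition 1** *Let $A$ take values in $[0,\Gamma]^{\mathcal Z}$ and have total influence at most $\Gamma$ at every sample of size at least $N/2$. Let $S$ consist of $N$ independent draws from $p$, and put $v=A(S)$ and $\theta_0=1/(192\Gamma)$. For any $\iota>0$, with probability at least $1-750N^{5/2}e^{-\iota}$,*

$$|(f_S-p)\cdot v|\le2\sqrt{\iota\,\mathrm{Var}_p(v)/N}+384\,\Gamma\iota/N,\tag{2}$$

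$$S\cdot\log\big(1+\theta(v-p\cdot v)\big)\le\iota\qquad\text{for all }|\theta|\le\theta_0.\tag{3}$$

### 3.2 A counting argument

Chernoff's method uses the fact that a likelihood ratio has mean one. We need a substitute for a density chosen after seeing the sample. The mean is then a Shtarkov sum, whose role in generalization was identified by Grünwald and Mehta (2019). We bound it by counting fixed points, in analogy with the anticipating change of variables of Ramer (1974).

**Lemma 1** *Let $s\mapsto\lambda_s\in[1/2,2]^{\mathcal Z}$ satisfy $p\cdot\lambda_s=1$ and have total influence at most $1/16$ at every sample. Then, for $N$ independent draws $S$ from $p$,*

$$\mathbf E\prod_{z\in S}\lambda_S(z)\le123\,N^{3/2}.$$

*Proof.* Let $R$ be a sample whose points are labelled and carry marks $x_z\ge0$. Call a subset $s\subseteq R$ *consistent* if

$$s=\{z\in R:\ x_z\le\lambda_s(z)\}.$$

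Fix $M\ge1$. Consider a sample $R$ with $|R|\le M$, functions $1/2\le a\le b\le2$ on $\mathcal Z$ with $b-a\le d$, and independent marks with $x_z$ uniform on $[0,b(z)]$. Let $F(d)$ be the supremum, over these choices, of the expected number of consistent subsets with $a\le\lambda_s\le b$.

Such a subset can omit $z$ only if $x_z>a(z)$, which has probability at most $2d$. Hence

$$F(d)\le(1+2d)^M<\infty.\tag{4}$$

We claim that $F(d)\le2F(d/2)$. Divide the subsets being counted into two kinds.

*Subsets with $\|\lambda_s-\lambda_R\|_\infty\le d/4$.* For these, $\lambda_s$ lies between $a'=\max(a,\lambda_R-d/4)$ and $b'=\min(b,\lambda_R+d/4)$. If any exist, then $a'\le b'\le a'+d/2$. They are consistent subsets of $R'=\{z\in R:x_z\le b'(z)\}$. Given $R'$, its marks are independent and uniform on $[0,b'(z)]$. Their expected number is therefore at most $F(d/2)$.

*The other subsets.* With $G$ the weights at $R$, each satisfies

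$$1\le\frac4d\sum_{z\in R\setminus s}G(z).$$

Fix $z\in R$. If a counted subset omits $z$, then $x_z>a(z)$ and the subset is consistent for $R-z$. The latter property does not involve $x_z$. So the expected number of counted subsets omitting $z$ is at most $2dF(d)$. Summing over $z$, the second kind contributes at most

$$\frac4d\cdot\frac1{16}\cdot2dF(d)=\frac{F(d)}2.$$

This proves the claim. Choose $J$ with $4M\le2^J<8M$. By the claim and (4),

$$F(2)\le2^JF(2^{1-J})\le8eM\le22M.$$

Now let $R$ be a Poisson sample of intensity $2Np$, with marks uniform on $[0,2]$. The expected number of consistent subsets is at most $22\,\mathbf E|R|+1\le45N$.

For a fixed multiset $s$, the points with $x_z\le\lambda_s(z)$ form a Poisson sample of intensity $Np\lambda_s$. Since $p\cdot\lambda_s=1$, this sample equals $s$ with probability $\mathrm P(s)\prod_{z\in s}\lambda_s(z)$, where $\mathrm P$ is the Poisson law of intensity $Np$. Each such event yields a consistent subset, and different multisets yield different subsets. Thus

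$$\sum_s\mathrm P(s)\prod_{z\in s}\lambda_s(z)\le45N.$$

Keep the terms with $|s|=N$. This event has $\mathrm P$-probability at least $1/(e\sqrt N)$, and conditioning on it gives the law of $S$. ∎

### 3.3 Proof of Proposition 1

Let $\chi(t)=\min\{1,(2t/N-1)^+\}$. For $t'\le t$ we have $\chi(t)-\chi(t')\le2(t-t')/t$. Hence $v_s=\chi(|s|)A(s)$ has total influence at most $3\Gamma$ at every sample, and $v_S=v$.

For $|\theta|\le\theta_0$ consider

$$\lambda_s=1+\theta(v_s-p\cdot v_s)\qquad\text{and}\qquad\lambda_s=\frac{e^{\theta v_s}}{p\cdot e^{\theta v_s}}.$$

Both lie in $[1/2,2]$ and are $4|\theta|$-Lipschitz in $v_s$ for the sup norm. Since $12\Gamma\theta_0=1/16$, Lemma 1 applies to both.

Apply Markov's inequality to both families at the $2N+1$ points $\theta=l\theta_0/N$, $|l|\le N$. Between neighbouring points, $S\cdot\log\lambda_S$ changes by at most $2\Gamma\theta_0=1/96$. So $S\cdot\log\lambda_S\le\iota$ for both families and all $|\theta|\le\theta_0$, except with probability

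$$6N\cdot123N^{3/2}e^{1/96-\iota}\le750N^{5/2}e^{-\iota}.$$

The first family gives (3). The second, with $e^x\le1+x+x^2$ for $|x|\le1$, gives

$$\theta(f_S-p)\cdot v\le\theta^2\mathrm{Var}_p(v)+\iota/N.$$

Taking $|\theta|=\theta_0\wedge\sqrt{\iota/(N\mathrm{Var}_p(v))}$ proves (2). ∎

## 4 Total Influence of the Bellman Recursion

Distinguish one state-action pair and freeze the samples of all the others. Then $V_k$ is a statistic of the sample $s$ used at the distinguished pair. We give it the value 0 on the empty sample.

**Proposition 2** *If $N\ge32\kappa T$ and $k\le T$, then $V_k$ has total influence at most $\Gamma$ at every sample of size at least $N/2$.*

The proof is deterministic and occupies this section. Let $H$ be the power of two with $T<H\le2T$, and let $\omega=2(\kappa+1)$. Write $s=s'+s''$, $f=f_s$ and $f'=f_{s'}$. Primes denote quantities computed from $s'$. Until the last step we assume

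$$|s''|\le|s|/(2\omega).\tag{5}$$

Then $|s'|\ge N/4$, so every region below has relative-entropy radius at most $4\kappa/N\le1/(4H)$.

### 4.1 Excursions

The map in (1) is monotone and commutes with adding constants. Hence $0\le V_{k+1}-V_k\le1$. Define

$$u_k=\phi_s(V_k),\qquad g_k=V_k-u_k,$$

with $u_k=0$ for $-\infty\le k\le0$. The increments of $u$ and $u'$ lie in $[0,1]$, and $g_0=0$.

As in the absorbing construction of Agarwal et al. (2020), the sample acts on the recursion only through $u$. In particular,

$$\|V_k-V'_k\|_\infty\le\max_{l<k}|u_l-u'_l|.\tag{6}$$

A *plan* is an infinite sequence of decision rules. A *response* selects, for each step and each undistinguished pair, a distribution in that pair's region. Let $\tau\in\{1,2,\dots,\infty\}$ be the first step at which the distinguished pair is used, and put

$$X_k=(\text{cost of the first }\tau\wedge k\text{ steps})+u_{k-\tau}-u_k.$$

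Let $\pi^k$ be a plan that is greedy for the $k$-step problem and arbitrary afterwards. With $\mathbf E_j$ denoting expectation from state $j$, backward induction gives two facts.

- For every plan and every $k$, some response has $g_k(j)\le\mathbf E_jX_k$ for all $j$.
- For the plan $\pi^k$, every response has $g_k(j)\ge\mathbf E_jX_k$ for all $j$.

Apply the first fact to $s'$ and the second to $s$. For the plan $\pi^k$ and some response,

$$V'_k(j)-V_k(j)\le\mathbf E_j(u'-u)_{k-\tau}\qquad\text{for all }j.\tag{7}$$

The same holds with $s$ and $s'$ exchanged, for a plan greedy for $s'$.

Costs and increments of $u$ both lie in $[0,1]$. Therefore, on every path,

$$|X_k|\le\tau\wedge k,\qquad|X_l-X_k|\le|l-k|\wedge2\tau.\tag{8}$$

The next lemma says that nature cannot change the length of an excursion by much. For a given plan, let $\mu_h(j)$ be the mean of $\tau\wedge h$ from $j$ when every undistinguished pair uses its empirical distribution.

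**Lemma 2** *For every plan and response, every integer $1\le h\le H$, and every $q'$ in the region of $s'$,*

$$\mathbf E_j(\tau\wedge h)\le\tfrac94\mu_h(j),\qquad\mathbf E_{q'}(\tau\wedge h)\ge\tfrac14f'\cdot\mu_h.$$

*Proof.* Let $P$ and $Q$ be the laws of the first $Y=\tau\wedge h$ states under the empirical rows and under the response. Start both at $j$, or start them from $f'$ and $q'$ respectively. At most $Y$ random draws are involved, so the chain rule gives

$$\sum(\sqrt P-\sqrt Q)^2\le D(P\|Q)\le\mathbf E_PY/(4H).$$

By Minkowski's inequality and $Y\le H$,

$$\big|\sqrt{\mathbf E_QY}-\sqrt{\mathbf E_PY}\big|\le\tfrac12\sqrt{\mathbf E_PY}.\qquad∎$$

### 4.2 The inner problem after deletion

**Lemma 3** *Let $\phi_s(g)=0$.*

*(a) Every $q'$ in the region of $s'$ satisfies $q'\cdot g\le-s''\cdot g/|s'|$.*

*(b) Some $q'$ in that region satisfies $-q'\cdot g\le2\omega\,s''\cdot g^+/|s'|$.*

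*Proof.* (a) By joint convexity of $D$, the distribution $(|s'|q'+s'')/|s|$ lies in the region of $s$. Its inner product with $g$ is therefore at most 0.

(b) Let $q$ attain $\phi_s(g)=0$, and put $y=q/f$ on the support of $f$. Then

$$\kappa/|s|\ge D(f\|q)\ge\sum_jf(j)\big(y(j)-1-\log y(j)\big).$$

The terms are nonnegative and $f(j)\ge1/|s|$. Using $\log y\le y/2$, we get $y\le\omega$.

For each point $z$ of $s''$, remove mass $y(z)/|s|$ from $q$ at $z$. By (5), at most half of the mass is removed. Let $q'$ be the normalized remainder. Since $q\cdot g=0$, it satisfies the stated inequality.

To check feasibility, split each atom of $f$ into a kept and a deleted part, and split the corresponding atom of $q$ in the same proportions. This preserves $D(f\|q)$. The chain rule then gives $|s'|D(f'\|q')\le|s|D(f\|q)\le\kappa$. ∎

### 4.3 A dyadic decomposition

The idea is that a successor can be unusually good during a short range of horizons only if its excursion is long. Long excursions in turn limit how often the row is used during that range.

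Consider the dyadic blocks of $I_0=\{0,\dots,H-1\}$. For $I\ne I_0$ let $I^+$ be the parent of $I$. Define nonnegative vectors by

$$\Delta_I=\max_{l\in I^+}g_l-\max_{l\in I}g_l,\qquad\Delta_{I_0}=\max_{l\in I_0}g_l.$$

Telescoping gives, for $k\in I_0$,

$$g_k^+\le\Delta_{I_0},\qquad-g_k\le\sum_{I\ni k,\ I\ne I_0}\Delta_I.\tag{9}$$

Let $k\in I$ and $l\in I^+$, and use the plan $\pi^k$ in the $l$-step problem. By section 4.1 and (8), some response has $g_l(j)-g_k(j)\le2\mathbf E_j(\tau\wedge|I|)$. Likewise, for any plan and any $l\in I_0$, some response has $g_l(j)\le\mathbf E_j(\tau\wedge H)$. Lemma 2 now yields

$$\Delta_I\le5\mu_{|I|}\quad\text{for the plan }\pi^k\text{ if }k\in I\ne I_0,\text{ and for every plan if }I=I_0.\tag{10}$$

Let $\rho_I=s''\cdot\Delta_I/s\cdot\Delta_I$ be the fraction of $\Delta_I$ deleted, with $0/0=0$. Then

$$\rho_I\le\tfrac12\quad\Longrightarrow\quad s''\cdot\Delta_I/|s'|\le2\rho_I\,f'\cdot\Delta_I.\tag{11}$$

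Finally, let $\Psi_I(k)$ be $k-\min I+|I|$, truncated to $[0,2|I|]$. This function is nonnegative and nondecreasing on $\mathbf Z\cup\{-\infty\}$, and

$$\Psi_I(k)-\Psi_I(k-\tau)\ge\tau\wedge|I|\qquad(k\in I).\tag{12}$$

### 4.4 Construction of the weights

*Upper bound on $u'-u$.* We prove by induction on $k<H$ that

$$u'_k-u_k\le\Phi(k):=40\sum_{I\ne I_0}\rho_I\Psi_I(k).\tag{13}$$

This holds for $k\le0$. Suppose first that some block $I\ne I_0$ containing $k$ has $\rho_I>1/2$. Then $\Phi(k)-\Phi(k-1)\ge1$, while $u'-u$ increases by at most 1, so (13) persists.

Otherwise let $q'$ attain $\phi_{s'}(V'_k)$. By (7) and the induction hypothesis,

$$u'_k-u_k\le q'\cdot g_k+\mathbf E_{q'}\Phi(k-\tau).$$

Put $\Sigma=\sum_{I\ni k,\,I\ne I_0}\rho_I\,f'\cdot\mu_{|I|}$, for the plan $\pi^k$. Lemma 3(a) and (9)–(11) bound the first term by $10\Sigma$. Lemma 2 and (12) bound the second by $\Phi(k)-10\Sigma$. This proves (13).

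*Upper bound on $u-u'$.* Assume $\rho_{I_0}\le1/2$. We prove by induction that

$$u_k-u'_k\le\Phi_0(k):=80\,\omega\rho_{I_0}\Psi_{I_0}(k).\tag{14}$$

Take $q'$ from Lemma 3(b) applied to $g_k$, and use a plan greedy for $s'$. Since $u'_k\ge q'\cdot V'_k$, the exchanged form of (7) gives

$$u_k-u'_k\le-q'\cdot g_k+\mathbf E_{q'}\Phi_0(k-\tau).$$

By (9)–(11), the first term is at most $20\,\omega\rho_{I_0}f'\cdot\mu_H$. By Lemma 2 and (12), the second is at most $\Phi_0(k)$ minus that quantity. This proves (14).

Now set

$$G=80\sum_{I\ne I_0}|I|\frac{\Delta_I}{s\cdot\Delta_I}+160\,\omega H\Big(\frac{\Delta_{I_0}}{s\cdot\Delta_{I_0}}+\frac1{|s|}\Big),$$

omitting terms with zero denominator. These weights do not depend on the deletion, and

$$s\cdot G\le80H\log_2H+320\,\omega H\le\Gamma.$$

If (5) holds and $\rho_{I_0}\le1/2$, then (6), (13) and (14) give $\|V_k-V'_k\|_\infty\le s''\cdot G$. In every other case $s''\cdot G\ge H$, and the inequality is trivial. This proves Proposition 2. ∎

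## 5 Proof of Theorem 1

Condition on all samples but one, and apply Propositions 1 and 2 to the remaining row, at its own sample size. A union bound over rows and over $k<T$ shows that (2) and (3) hold for every $V_k$, except with probability $750\delta/800$. This proves (a).

### 5.1 The loss

Put $\eta=\sqrt{(\kappa+\iota)/(NT)}$. If $\eta>1/(4T)$, then (b) is trivial, so assume $\eta\le1/(4T)$.

We first compare $J^\pi$ with $V_T$, by the total-variance argument of Azar et al. (2013). Let $\pi$ be greedy, and let $p$ and $c$ be the row and cost it selects at state $i$ with $k$ steps to go. We have $\phi_s(v)\ge f_s\cdot v$, so (a) gives

$$c+p\cdot V_{k-1}\le V_k(i)+d_k,\qquad d_k:=\eta\mathrm{Var}_p(V_{k-1})+b,\qquad b:=\frac\iota{\eta N}+\frac{384\,\Gamma\iota}N.$$

Fix an initial state, and let $E$ be the expectation of $\sum_kd_k$ along the true process. At that state, $J^\pi\le V_T+E$.

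The vectors $Z_k=T-V_k$ lie in $[0,T]$ and satisfy $p\cdot Z_{k-1}\ge Z_k(i)-d_k$. Hence

$$\mathrm{Var}_p(V_{k-1})\le p\cdot Z_{k-1}^2-Z_k(i)^2+2Td_k.$$

Summing along the process gives $E\le\eta(T^2+2TE)+Tb$. Therefore

$$J^\pi\le V_T+2\eta T^2+2Tb.\tag{15}$$

Next we compare $V_T$ with $J^*$. Fix a deterministic optimal policy for the true model, and let $p,c$ now refer to its choices. Define

$$W_0=0,\qquad W_k(i)=c+\eta^{-1}\log\big(p\cdot e^{\eta W_{k-1}}\big).$$

These vectors do not depend on the data. Hoeffding's lemma, applied to the total cost, gives $W_T\le J^*+\eta T^2/8$.

Put $x=\eta W_{k-1}-\log(p\cdot e^{\eta W_{k-1}})$ and $\psi=1-x/4$. Since $|x|\le1/4$,

$$1/\psi\le1+x/4+x^2/15\le1+(e^x-1)/4.$$

Thus $p\cdot(1/\psi)\le1$. By Markov's inequality, the sample $s$ of this row satisfies $s\cdot\log\psi\ge-\iota$. This holds for all $i$ and $k$ together, except with probability $\delta/800$.

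For every $q$ in the region of $s$, Jensen's inequality then gives

$$-\iota/|s|\le f_s\cdot\log\psi\le D(f_s\|q)+\log(q\cdot\psi)\le\kappa/|s|-q\cdot x/4.$$

So $q\cdot x\le4(\kappa+\iota)/N$, and induction in (1) yields

$$V_T\le W_T+\frac{4T(\kappa+\iota)}{\eta N}.\tag{16}$$

Combining (15), (16) and the bound on $W_T$ proves (b).

### 5.2 The confidence bound

Fix a row, with true law $p$ and sample $s$, and let $v=V_k$ with $k<T$. Put $y=2\iota/(\theta_0|s|)$ and $x=p\cdot v-y$. We show that $\phi_s(v)\ge x$ when $\kappa\ge\iota$.

This is clear if $f_s\cdot v\ge x$. Otherwise $x>0$, and we use the multiplier of empirical likelihood (Owen, 2001). On $[0,\theta_0]$ let

$$\ell(\theta)=f_s\cdot\log\big(1-\theta(v-x)\big).$$

By (3) and concavity of the logarithm, $\ell(\theta)\le\iota/|s|-\theta y/2$. Thus $\ell(\theta_0)\le0=\ell(0)$, while $\ell'(0)>0$. So $\ell$ has an interior maximizer $\theta$.

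The equation $\ell'(\theta)=0$ says that $q=f_s/(1-\theta(v-x))$ is a distribution with $q\cdot v=x$. Moreover $D(f_s\|q)=\ell(\theta)\le\kappa/|s|$, so $q$ is feasible.

We have shown that $p\cdot V_k\le\phi_s(V_k)+384\,\Gamma\iota/N$ for every row and every $k<T$. Induction on $k$ proves (c). ∎

## 6 Example: Routing under Shared Weather

In the aircraft problem of El Ghaoui and Nilim, one estimated weather law drives the transitions at every position; see (Wan et al., 2024) for nominal planning in models of this kind. The rows then share their data. This alone can change the conclusion.

**Theorem 3** *For every integer $h\ge400$ there is an MDP with horizon $3h+1$, two actions, $O(h^5)$ states and stationary costs in $[0,1]$, whose transitions are known functions of independent, identically distributed weather symbols, with the following property. Suppose all rows are estimated from the same $N$ symbols, where $20h\le N\le h^2/20$. With probability at least $0.9$, for every $\kappa\ge0$, every greedy policy loses at least $h/8$ from the initial state.*

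With independent samples of size about $h^2/20$, Theorem 1 would give the nominal policy a loss of $\tilde O(\sqrt h)$.

### 6.1 The nominal problem

The symbol is $0$ with probability $1/h$, and otherwise uniform on $\{1,\dots,h^4\}$. The state records a clock, a corridor and a flag. A successor is admissible if some symbol produces it.

At the first step the pilot either takes a detour of total cost $h/2$, or accepts corridor 0 and goes through three phases of $h$ steps each.

1. At each step the pilot may keep the current corridor for good, at no cost, or pay 1 to replace it by the next weather symbol.
2. The aircraft gets through if, at some step, the symbol equals 0 or its corridor.
3. If it did not get through, it pays 1 per step.

Keeping corridor 0 costs at most $h/e$. The detour therefore loses at least $h/8$.

### 6.2 The robust version

Let $N_0$ be the number of zeros observed. Except with probability $20/361+1/800<0.1$, we have $N_0+1\le2N/h$ and no nonzero symbol is repeated. The two terms come from Chebyshev's inequality and a union bound. Work on this event, and call a nonzero symbol *seen* if it was observed.

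Let $y(x)$ be the least probability that the region assigns to a proper subset of the symbols of empirical frequency $x$. By joint convexity of $D$, the function $y$ is convex, with $y(0)=0$ and $y(x)\le x$. For $b=0,1$ put

$$x_b=(N_0+b)/N,\qquad w_b=(1-y(x_b))^h.$$

The robust cost of keeping a corridor is $hw_1$ if it is seen, and $hw_0\ge hw_1$ otherwise. If a greedy policy rejects the detour, then $w_1\le1/2$. Assume this.

We have $w_1\ge(1-2/h)^h\ge0.1$. Convexity gives $y(x_0)\le y(x_1)N_0/(N_0+1)$, so $w_0\ge w_1^{N_0/(N_0+1)}$. Hence

$$h(w_0-w_1)\ge\frac{h\,w_1\log(1/w_1)}{N_0+1}\ge\frac{0.23\,h^2}{2N}>2.$$

Also, $w_1\le1/2$ forces $y(x_1)\ge1/(2h)$. The likelihood constraint is tight at $y(x_1)$, so

$$\kappa/N\le x_1\log\big(x_1/y(x_1)\big)<3/h.$$

By Pinsker's inequality, every law in the region gives the seen symbols mass at least $1/2$.

Replacing an unseen corridor once and then keeping the result therefore has robust cost at most $1+h(w_0+w_1)/2<hw_0$. So the greedy policy keeps paying until it draws a seen symbol or the first phase ends. The true probability of such a draw is at most $hN/h^4\le1/(20h)$. The true cost is thus at least $0.99h$, which proves Theorem 3. ∎

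## 7 Concluding remarks

With stationary bounded costs and independently sampled rows, reusing one estimate at every stage costs only logarithmic factors. The nominal recursion is then minimax optimal up to those factors. A logarithmic likelihood level adds a confidence bound without changing the rate, once $N\ge32T\iota$. With shared data, even order $T^2$ samples may fail at every level.

We have not settled time-dependent costs, the robust recursion with $N<32\kappa T$, or adaptively chosen sample sizes. We also do not know whether the subpolynomial factor in Theorem 2 can be made polylogarithmic.

## A Proof of Theorem 2

We use the notation of section 4, with $V_k$ now the maximal reward. Samples are taken from the true supports, so $V_k\in[0,1]$, and $V_k$ is nondecreasing in $k$. We show that its total influence is $e^{O(\sqrt{\log(2T)})}$ at every sample.

Throughout, $k<T$ and $\tau$ is truncated at $T$. Put $\rho=|s''|/|s|$, and assume for now that $\rho\le1/2$. Define

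$$\tilde u_k=u_k+k/T,\qquad w_k(t)=\tilde u_k-\tilde u_{k-t}.$$

Rewards are nonnegative and $u$ is nondecreasing. The excursion representation therefore gives

$$-g_k(j)\le\mathbf E_jw_k(\tau)\quad\text{for every plan},\tag{17}$$

$$g_k(j)-g_l(j)\le\mathbf E_j\big[(\tilde u_l-\tilde u_k)\wedge w_l(\tau)\big]\quad\text{for the plan }\pi^k\text{ and }l\ge k.\tag{18}$$

**Types.** Let $d=\lceil\sqrt{\log_2(2T)}\rceil$ and $b=2^d$. The *type* of $k\ge0$ is the sequence

$$c_r=\lceil\log_b(Tw_k(b^r))\rceil,\qquad r=0,\dots,d.$$

It is nondecreasing with entries in $\{0,\dots,d+1\}$, so there are at most $4^{d+1}$ types. For a type $c$ put $W_r=b^{c_r}/T$, and let $W(t)=W_r$ for the least $r$ with $b^r\ge t$. Every $k$ of this type has $w_k(t)\le W(t)$ and $w_k(b^r)\ge W_r/b$.

**Potentials.** Let $I$ be a dyadic subinterval of $I_0=[0,2)$, of length $a\ge1/T$. Let $K_{c,I}$ consist of the times of type $c$ with $\tilde u_k\in I$. Let $U_r$ be the union of the integer intervals $(k-b^r,k]$ over $k\in K_{c,I}$, and set

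$$\Psi_{c,I}(k)=\sum_{r=0}^db^{1-r}(a\wedge W_r)\,\big|U_r\cap(-\infty,k]\big|.$$

For $k\in K_{c,I}$ and $1\le t\le T$,

$$\Psi_{c,I}(k)-\Psi_{c,I}(k-t)\ge a\wedge W(t).\tag{19}$$

Select times in $K_{c,I}$ greedily from the largest down, with gaps at least $b^r$. Successive selected values of $\tilde u$ differ by at least $W_r/b$. Hence $|U_r|\le2b^r(1+ab/W_r)$, and

$$0\le\Psi_{c,I}\le4(d+1)b^2a.\tag{20}$$

**Decomposition.** For $k\in K_{c,I}$ let $M_{k,I}=\min\{g_l:l\in K_{c,I},\ l\ge k\}$. Put

$$\Delta_{k,I}=1/T+M_{k,I}-M_{k,I^+}\quad(I\ne I_0),\qquad\Delta_{k,I_0}=1/T+M_{k,I_0}^+.$$

These vectors lie in $[1/T,3]$ and are nondecreasing in $k\in K_{c,I}$. Indeed, $M_{k,I}$ is nondecreasing, and $M_{k,I}-M_{k,I^+}$ is either zero or the positive part of $M_{k,I}$ minus a fixed vector.

Call $I$ *relevant* for $k$ if $\tilde u_k\in I$ and its length is at least $w_k(1)$. Applying (18) to the smallest relevant interval and telescoping gives

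$$g_k\le2w_k(1)+\sum_{I\text{ relevant}}\Delta_{k,I}.\tag{21}$$

Split each $K_{c,I}$ into $O(\log(2T))$ consecutive runs on which $f\cdot\Delta_{k,I}$ varies by at most a factor 2. For a run $\alpha$, let $\Psi_\alpha=\Psi_{c,I}$, let $a_\alpha$ be the length of $I$, and let $\bar\Delta_\alpha$ be the last of its vectors $\Delta_{k,I}$. If $I\ne I_0$, let $B_\alpha$ be the first of them. If $I=I_0$, let $B_\alpha=1/T+\max_l(-g_l)^+$, with the maximum over times of type $c$.

For every $k$ in the run and the plan $\pi^k$,

$$f\cdot\bar\Delta_\alpha\le2f\cdot B_\alpha,\qquad B_\alpha(j)\le3\,\mathbf E_j\big[\Psi_\alpha(k)-\Psi_\alpha(k-\tau)\big].\tag{22}$$

For $I\ne I_0$, this follows from the choice of runs, (18) and (19). For $I=I_0$, it follows from $f\cdot g_k=0$, (17) and (19), and then holds for every plan.

**Induction.** Put

$$\rho_\alpha=\frac{s''\cdot(\bar\Delta_\alpha+B_\alpha)}{s\cdot B_\alpha},\qquad\Phi(k)=4\rho(\tilde u_k+1)+6\sum_\alpha\rho_\alpha\Psi_\alpha(k).$$

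We claim that $u_k-u'_k\le\Phi(k)$. This holds for $-T\le k\le0$. Suppose a run through $k$ in a relevant interval has $\rho_\alpha>1/2$. Then (19) gives $\Phi(k)-\Phi(k-1)\ge w_k(1)$, which bounds the increment of $u-u'$.

Otherwise, for the plan $\pi^k$,

$$u_k-u'_k\le s''\cdot g_k/|s'|+\mathbf E_{f'}\Phi(k-\tau).$$

By (21), the first term is at most $4\rho w_k(1)+2\sum\rho_\alpha f'\cdot B_\alpha$, summed over those runs. By (22), this is at most $\Phi(k)-\mathbf E_{f'}\Phi(k-\tau)$. The claim follows.

For the other direction, assume $\rho_\alpha\le1/2$ for all runs with $I=I_0$. For a plan greedy for $s'$, the same induction applies with first term $-s''\cdot g_k/|s'|\le2\rho_\alpha f'\cdot B_\alpha$, where $\alpha$ is the run through $k$ with $I=I_0$. So $u'_k-u_k\le\Phi(k)$. By (6) and (20),

$$\|V_k-V'_k\|_\infty\le12\rho+24(d+1)b^2\sum_\alpha a_\alpha\rho_\alpha.$$

In the excluded cases the right side exceeds 1, so the inequality always holds. Its right side is linear in $s''$. At $s''=s$ we have $\rho_\alpha\le3$, and $\sum_\alpha a_\alpha=O(4^d\log^2(2T))$. The total influence is therefore at most some $\Gamma'=2^{O(d)}$, with $\Gamma'\ge1$.

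**The loss.** Proposition 1 gives Theorem 1(a) with $\Gamma'$ in place of $\Gamma$. Repeat section 5.1 with $\eta=\sqrt{T\iota/N}$, which we may assume is at most $1/4$, and with $Z_k=V_k$. Now $p\cdot Z_{k-1}\ge Z_k(i)-\text{reward}-d_k$, so the expected total variance is at most $2+2E$. This gives

$$E\le4\eta+2T\big(\iota/(\eta N)+384\,\Gamma'\iota/N\big).$$

The comparison with the optimal policy, taking minus the reward as the cost, adds $\eta/8+4T\iota/(\eta N)$. The sum is the stated bound. ∎

## B Optimality of the Rate

We recall the standard two-point argument (Azar et al., 2013; Ren et al., 2021). Let $T\ge3$, with $N$ samples per row. The first action chooses one of two states. Each costs 1 per step until absorption in a cost-free state. Their absorption probabilities are $(1\pm\eta)/(2T)$, in unknown order, where $\eta\le1/2$.

The expected cost at absorption probability $x$ is $\sum_{t=0}^{T-2}(1-x)^t$, so the wrong choice loses $\Omega(\eta T)$. The relative entropy between the two laws of the data is $O(N\eta^2/T)$. Take $\eta$ to be a small constant times $1\wedge\sqrt{T/N}$. By Pinsker's inequality, every method then loses $\Omega(T\wedge\sqrt{T^3/N})$ with probability at least $1/3$ under one of the two orders.
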